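# How deep must exploration go? The price of bounded exploration under censored feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A lender learns whether an applicant was qualified only by approving them. Bounded exploration seeks to correct the resulting data bias while avoiding applicants who are far from qualifying. We determine what this restriction costs when features are multi-dimensional and the qualification rate is only Hölder continuous. We find the minimax regret, up to logarithmic factors, as a joint function of the horizon, the permitted depth of exploration, and the number of exceptions to that depth. It obeys a square-root law: without exceptions, the unconstrained regret rate requires a depth of the order of the *square root* of the nonparametric estimation error, and that depth suffices. For an individual population, we show that the time needed to lift censoring at a point is a geodesic distance from the historical data. Finally, for every finite model class and any ordered menu of intermediate actions, we identify the fastest safe policy, including the leading constant.

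## 1 Introduction

Screening algorithms in lending and hiring produce their own training data. Outcomes are recorded for approved applicants only, so a mistaken belief about rejected applicants may never be corrected. A firm can break this loop by approving applicants it would otherwise reject. Some of these experiments, however, are very costly, both to the firm and to a borrower who defaults.

Yang, Liu and Naghizadeh (2022, 2025) proposed *bounded exploration*, which limits both the depth and the frequency of such experiments. Their convergence analysis concerns a one-dimensional feature and a unimodal distribution with one unknown parameter. They leave open nonparametric models, multi-dimensional features, the analysis of depth-weighted regret, and the treatment of small groups. Behind these questions is a more basic one: **how deep and how often must any policy explore in order to learn as well as an unrestricted one?**

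A parametric model lets the firm extrapolate from one window of data to the whole population. Without one, each region must be shown safe using outcomes from a neighboring region, and the firm has to wait for applicants to arrive there. Measurements that an unrestricted firm makes in parallel must then be made one after another. We quantify this effect.

Our contributions are as follows.

1. *The trade-off between depth, frequency and regret.* Let the qualification rate be $\beta$-Hölder in dimension $d\ge2$, with a connected profitable region, and put $D=d/\beta$. Among $T$ applicants, the firm may approve on average at most $B$ whose expected loss exceeds $\Delta$. With $H=\Delta^{-2-2D}$, the minimax regret is, up to logarithmic factors,
$$T^{\frac{1+D}{2+D}}+\min\Big\{\frac{T}{B^{1/(2+D)}},\ \sqrt{\frac{TH}{B}},\ \frac{H}{\sqrt B},\ \frac{H}{B\Delta}\Big\}.$$
This is our main result (Theorem 2). It gives the square-root law and the minimax rate of an exponentially weighted regret (Proposition 1).

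2. *The speed of debiasing on each population.* Under a hard depth bound, the time to reach an applicant is an explicit path integral, up to constant factors in time and depth (Theorem 1). One algorithm attains it at all points simultaneously.

3. *General models and intermediate actions.* For any finite model class and ordered menu of actions, a deterministic flow gives the earliest time at which each action can safely be offered to each applicant, up to a factor $1+o(1)$ (Theorem 3).

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 present and analyze the algorithm. Section 6 treats intermediate actions, and Section 7 discusses limitations. Full proofs are in the Appendix.

### 1.1 Illustrative example: reaching an overlooked market

A bank has always lent to applicants with long credit histories. Far from them in feature space is a large, profitable segment with short histories. The two are joined by a winding band of break-even applicants. The bank's risk policy forbids loans with expected loss above $\Delta$.

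Smoothness lets the bank extend its lending by a distance of about $\Delta^{1/\beta}$ at a time. Before the next extension it needs about $\Delta^{-2}$ outcomes from the newest region, where only a fraction $\Delta^{D}$ of applicants arrive. The band can be $\Delta^{-D}$ steps long. Reaching the overlooked segment therefore takes $H=\Delta^{-2-2D}$ arrivals, and its profit is lost throughout that time. Exceptions help because they let the bank start from several places at once.

## 2 Related work

Learning from one-sided feedback goes back to Helmbold et al. (2000), and has been studied together with fairness or exploration costs by Bechavod et al. (2019), Kilbertus et al. (2020) and Wei (2021). These works do not cap the risk of an individual approval. Such a cap is the idea of Yang, Liu and Naghizadeh (2022, 2025), whose second paper also introduces intermediate actions. Yang, Payani and Naghizadeh (2024) study generalization bounds under this form of exploration. We give lower bounds for all policies, with matching algorithms.

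Without the cap, our problem is a one-armed bandit with covariates (Woodroofe, 1979). The rate $T^{(1+D)/(2+D)}$, elimination within bins, and the corresponding lower bound are due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Hu et al. (2022) treat higher smoothness.

Growing a safe set through Lipschitz lower confidence bounds is the idea of SafeOpt (Sui et al., 2015), and our algorithm uses it. Safety constraints have also been studied in linear bandits (Amani et al., 2019) and best-arm identification (Wang et al., 2022). In those problems the learner chooses where to sample, so the waiting that drives our rates does not arise. To our knowledge, neither the minimax nor the instance-wise cost of a depth bound was known for randomly arriving applicants.

Our lower bounds use changes of measure in the tradition of Lai and Robbins (1985) and Garivier and Kaufmann (2016). Hiding a target at the end of a long path is a familiar device from local search (Aldous, 1983).

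## 3 Model and Preliminaries

Applicants $(X_t,Y_t)$, $t=1,\dots,T$, are i.i.d. The feature $X_t\in[0,1]^d$ has a density between $p_0$ and $1/p_0$. The label $Y_t\in\{-1,1\}$ is the profit from approval, and $f(x)=\mathbb E[Y_t\mid X_t=x]$. The firm sees $X_t$, chooses $a_t\in\{0,1\}$, possibly at random, and sees $Y_t$ only if $a_t=1$. Its regret is
$$\mathrm{Reg}(f)=\mathbb E\sum_{t\le T}\big(f_+(X_t)-a_tf(X_t)\big).$$
This equals its expected number of wrong decisions in excess of an oracle that knows $f$.

**Biased initial data.** The firm knows $f$ exactly on a nonempty closed set $S_0$, the region it approved in the past. It has no labels from elsewhere.

Fix $\beta\in(0,1]$ and let $\rho(x,y)=\|x-y\|_\infty^\beta$, which is a metric.

**Assumption 1.** The function $f$ belongs to the class $\mathcal F$ of functions into $[-\frac12,\frac12]$ that are $1$-Lipschitz for $\rho$ and nonnegative on $S_0$.

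We write $\mathcal F_c$ for the subclass on which $\{f\ge0\}$ is connected. Connectedness takes the place of a threshold structure.

**Definition 1.** An applicant $x$ is *deep* if $f(x)<-\Delta$. A policy is *$(\Delta,\delta)$-safe* if, for every $f\in\mathcal F$, it approves no deep applicant with probability at least $1-\delta$. It is *$(\Delta,B)$-bounded* if, for every $f\in\mathcal F_c$, it approves at most $B$ deep applicants in expectation.

Thus $\Delta$ controls the depth of exploration and $B$ controls the frequency of exceptions. Unless stated otherwise, $1/T\le\Delta\le1/4$.

**Notation.** Put
$$D=d/\beta,\qquad \varepsilon=T^{-1/(2+D)},\qquad R_0=T\varepsilon,\qquad H=\Delta^{-2-2D},\qquad L=\log(1/\delta).$$
Here $\varepsilon$ is the estimation error from $T$ uncensored labels, and $R_0=\varepsilon^{-1-D}$ is the unconstrained regret rate. Constants $c,C$, and those hidden by $\lesssim$, depend only on $d,\beta,p_0$. Separating the cases $s\le\varepsilon$ and $s>\varepsilon$ gives
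$$s\min\{T,s^{-2-D}\}\le R_0\qquad\text{for all }s>0.\tag{1}$$

## 4 `Frontier Debiasing` Algorithm with Bounded Exploration

For $s\le1$, the *cells of scale $s$* are the closed cubes of side $1/\lceil s^{-1/\beta}\rceil$ that tile $[0,1]^d$. They have $\rho$-diameter at most $s$ and volume of order $s^D$. We use the scales $s_j=2^j\Delta/32\le1$, $j\ge0$, of which there are $J\lesssim\log T$. Cells of scale $s_0$ are *base cells*.

Fix $\delta\le T^{-2}$, and put $\Lambda=C_0L$ for a large constant $C_0$ and $n_s=\lceil2\Lambda/s^2\rceil$. The algorithm maintains a lower bound on $f$, initially
$$\mathrm{LB}(x)=\max_{y\in S_0}\big(f(y)-\rho(x,y)\big).$$
A point is *certified* if $\mathrm{LB}(x)\ge-\Delta$. A cell is certified if all its points are. A sequence of $m$ labels collected in a cell of scale $s$ *fails* if its mean is below $-s-\sqrt{2\Lambda/m}$.

**Algorithm 1** (`Frontier debiasing`, with probe budget $B_0\ge0$). The following procedures run concurrently. An applicant is approved if at least one active procedure requests it.

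- **Surveys.** As soon as a cell of scale $s=s_j$ is certified, request the next $n_s$ applicants in it. Each cell is surveyed once.
- **Probes.** At the start, for each $s=s_j$, draw $K_s=\lfloor B_0/(Jn_s)\rfloor$ independent uniform points. In each cell of scale $s$ containing one of them, request the first $n_s$ applicants, whether or not they are certified. Abandon the probe if its labels fail.
- **Local runs.** In each cell of scale $\varepsilon$, request every certified applicant until the labels of this run fail.

When a survey or probe of a cell $Q$ of scale $s$ is completed with mean label $\bar Y$, update
$$\mathrm{LB}(x)\leftarrow\max\{\mathrm{LB}(x),\ \bar Y-2s-\rho(x,Q)\}.$$

Surveys advance the frontier of the certified region, probes start new frontiers, and local runs learn whom to approve behind them.

## 5 Theoretical Analysis of the `Frontier Debiasing` algorithm

### 5.1 The speed of debiasing on a given population

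**Definition 2.** The *travel time* to $x$ at depth $\Delta$ is
$$\tau_\Delta(x)=\inf_\omega\int_\omega\big(f(y)+\Delta\big)^{-(2+D+1/\beta)}\,\|dy\|_\infty .$$
The infimum is over rectifiable paths from $S_0$ to $x$ within $\{f>-\Delta\}$, and is $\infty$ if there are none. The profit lost while waiting is
$$M_\Delta(f)=\mathbb E\big[f_+(X)\min\{T,L\tau_\Delta(X)\}\big].$$

**Theorem 1.** *Let $d\ge1$ and $\delta\le T^{-C}$ for a sufficiently large constant $C$.*

**(a)** *Algorithm 1 with $B_0=0$ is $(\Delta,\delta)$-safe. For each $f\in\mathcal F$, with probability at least $1-\delta$, every $x$ is certified in all rounds $t>CL\tau_{\Delta/2}(x)$. Moreover, $\mathrm{Reg}(f)\lesssim M_{\Delta/2}(f)+LR_0$.*

**(b)** *Let $0\le\Delta\le1/4$, and let $f\in\mathcal F$ be $\frac12$-Lipschitz for $\rho$. Under any $(\Delta,\delta)$-safe policy, with probability at least $1-1/T$, every approved $X_t$ with $f(X_t)+\Delta\ge1/T$ satisfies*
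$$\tau_\Delta(X_t)\le C\max\{t/L,\ (f(X_t)+\Delta)^{-2-D}\}.$$
*Moreover, $M_\Delta(f)\lesssim\mathrm{Reg}(f)+LR_0$.*

***Proof sketch.*** Where the slack $f+\Delta$ equals $\sigma$, a survey advances the frontier by about $\sigma^{1/\beta}$ in about $L\sigma^{-2-D}$ rounds. Conversely, a safe policy must rule out a local dip in $f$ before each approval, and this requires many earlier approvals nearby. Tracing these back to $S_0$ produces a path. See Appendix B. □

Consequently, on every such $f$, our regret is within a constant factor, plus $O(LR_0)$, of that of any $(\Delta/2,\delta)$-safe policy. This includes policies designed for that particular $f$.

For example, suppose that each profitable $x$ is joined to $S_0$ by a segment on which $f\ge f(x)$. Put $D'=(d+1)/\beta$ and take $\delta$ polynomially small in $T$. Then $\tau_{\Delta/2}(x)\le f(x)^{-2-D'}$, so the regret is $\tilde O(T^{(1+D')/(2+D')})$ even at depth $\Delta=1/T$. When $S_0$ is a half-cube, part (b) applied to $f\equiv T^{-1/(2+D')}$ shows that this rate cannot be improved at that depth. For these populations, forbidding essentially all bad loans costs one extra dimension.

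### 5.2 Regret analysis: depth versus frequency

From here through Section 5.3, let $d\ge2$ and $S_0=\{x:x_1\ge1/2\}$. Let $R^*(T,\Delta,B)$ be the infimum of $\sup_{f\in\mathcal F_c}\mathrm{Reg}(f)$ over $(\Delta,B)$-bounded policies.

**Theorem 2.** *For $1/T\le\Delta\le1/4$ and $1\le B\le T$, put*
$$\Phi=\min\Big\{\frac{T}{B^{1/(2+D)}},\ \sqrt{\frac{TH}{B}},\ \frac H{\sqrt B},\ \frac H{B\Delta}\Big\}.$$
*Then*
$$R_0+\Phi\ \lesssim\ R^*(T,\Delta,B)\ \lesssim\ (R_0+\Phi)\log^5T .$$
*Algorithm 1 attains the upper bound with $B_0=B/2$ and $\delta=T^{-2}$. It respects the budget $B$ on all of $\mathcal F$.*

***Proof sketch.*** Recognizing a region of profit $s$ takes $s^{-2}$ labels, so the budget buys about $Bs^2$ probes at that scale. A spanning-tree argument shows that they divide the travel time by $Bs^2$. The loss at scale $s$ is therefore about $\min\{sT,sH,H/(Bs)\}$, and only scales between $\Delta$ and $B^{-1/(2+D)}$ matter. For the lower bound, we place profitable pockets at the ends of long corridors, each of which may be cut at a random position. A bounded policy must wait at most steps of most corridors. See Appendices C and D. □

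**The square-root law.** For $B=1$ the algorithm makes no probes and is safe, and the rate becomes
$$R_0+\min\{T,\ \Delta^{-2-2D}\}.$$
Since $R_0=\varepsilon^{-1-D}$, **the unconstrained rate is attainable if and only if $\Delta\gtrsim\sqrt\varepsilon$**, up to logarithmic factors. Regret is linear once $\Delta\le T^{-1/(2+2D)}$. In particular, a depth equal to the estimation error $\varepsilon$ forces linear regret.

For two Lipschitz features, the unconstrained regret is $T^{3/4}$ and the critical depth is $T^{-1/8}$. At depth $T^{-1/6}$ the regret is linear, and about $T^{5/12}$ exceptions are necessary and sufficient to restore $T^{3/4}$.

### 5.3 Weighted regret and small groups

Yang et al. (2025) study numerically a regret in which errors are weighted exponentially by their distance from the threshold. We consider the following analogue. Rejecting a profitable $x$ costs $f(x)$, while approving an unprofitable $x$ costs $|f(x)|e^{|f(x)|/\lambda}$.

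**Proposition 1.** *For $1/T\le\lambda\le1/4$, the minimax weighted regret on $\mathcal F_c$, over all policies, is $R_0+\min\{T,\lambda^{-2-2D}\}$ up to powers of $\log T$. It is attained by a policy with hard depth bound $\Delta=\lambda$.*

The proof is in Appendix E. Bounded exploration is thus rate-optimal for this objective, even though no bound is imposed on competing policies.

Theorem 2 also bears on fairness. Suppose groups are modeled separately under a common depth $\Delta$ and $B=1$, and group $g$ has $T_g\ge1/\Delta$ applicants. Up to logarithms, its minimax regret per applicant is $T_g^{-1/(2+D)}+\min\{1,H/T_g\}$. For a group with fewer than $H$ applicants, no policy can guarantee vanishing regret per applicant. Removing the second term requires depth $T_g^{-1/(4+2D)}$, so smaller groups need deeper exploration.

## 6 Noisy Exploration: Intermediate Actions and General Models

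We now allow any feature space and feature distribution, and any finite set $\Theta$ of models for the outcomes. The actions $0,1,\dots,A$ range from rejection, through small loans, to full approval. Model $\theta$ specifies the law $\nu_\theta(x,a)$ of the observation and the largest acceptable action $c_\theta(x)$. A policy is *$\delta$-safe* if, under every $\theta$, with probability at least $1-\delta$ it has $a_t\le c_\theta(X_t)$ for all $t$.

Let $\theta^*$ be the true model and put $k_\theta(x,a)=\mathrm{KL}(\nu_{\theta^*}(x,a)\,\|\,\nu_\theta(x,a))$.

**Assumption 2.** One-step log-likelihood ratios are bounded in absolute value by some $b\ge1$, and $k_\theta(x,a)$ is nondecreasing in $a$.

Monotonicity holds whenever a smaller action yields a noisy version of a larger one's observation. An example is the intermediate action of Yang et al. (2025), which qualified applicants always pass and unqualified ones pass with probability $\gamma$.

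**Definition 3.** The *debiasing flow* is given by
$$I_\theta(u)=\int_0^u\mathbb E\,k_\theta\big(X,\alpha(v,X)\big)\,dv,\qquad \alpha(u,x)=\min\{c_\theta(x):I_\theta(u)<1\}.$$

The set of models with $I_\theta<1$ always contains $\theta^*$ and shrinks at most $|\Theta|$ times. Between these times each $I_\theta$ is linear, so the flow is uniquely determined.

The *likelihood policy* permanently discards a model once another model's log-likelihood exceeds its own by at least $L+\log|\Theta|$. It takes the largest action acceptable under all remaining models, and rejects if none remain.

**Theorem 3.** *Let $0<\kappa<1$, $U\ge1$ and $L\ge2(b+\log|\Theta|)/\kappa$. The likelihood policy is $\delta$-safe. Each of the following holds with probability at least $1-2|\Theta|\exp(-\kappa^2L/(128Ub^2))$.*

**(a)** *Any given $\delta$-safe policy has $a_t\le\alpha((1+\kappa)t/L,X_t)$ for all $t\le UL$.*

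**(b)** *The likelihood policy has $a_t\ge\alpha((1-\kappa)t/L,X_t)$ for all $t\le UL$.*

The proof is in Appendix F. As $\delta\to0$, a single policy is therefore fastest for every true model, applicant and action at once.

The flow shows why intermediate actions can be valuable. Take $n$ equally likely types, with true profit $f\equiv0$. For $i<n$, an alternative model has profit $-\Delta$ on type $i$, profit $-2\Delta$ on type $i+1$, and profit zero elsewhere. Full loans to deep applicants are unacceptable. With binary decisions the types open one after another, the last at flow time of order $n^2\Delta^{-2}$. If the intermediate action is always acceptable, all types open by time $O(n\Delta^{-2}/(1-\gamma))$. Each intermediate observation is less informative, but these observations can be collected in parallel.

## 7 Conclusion, Limitations, and Future Work

A depth bound makes debiasing sequential. We characterized the resulting cost in the minimax sense, on individual populations, and with its exact constant for finite model classes.

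**The notion of depth.** We measure depth by true expected loss. Yang et al. measure it in feature units from the current threshold. Our results concern the principle of bounded exploration, and do not settle their conjecture about their particular algorithm.

**Smoothness and dimension.** The firm must know a valid Hölder bound, and we treat only $\beta\le1$. The lower bound of Theorem 2 uses $d\ge2$. Higher smoothness, margin conditions and sharp logarithmic factors remain open.

**Changing populations.** We assume a stationary population and immediate outcomes. Delays should be especially costly here, because they would be paid at every step of the frontier.

---

# Appendix

## A Basic properties of the algorithm

Extend the applicant sequence beyond round $T$, and put $w_s=\lceil C\Lambda s^{-2-D}\rceil$. Let $\mathcal G$ be the event that the following statements hold.

1. For every cell of a scale $s_j$, every starting round at most $T$, and every $m\le T$, the next $m$ applicants in the cell have mean label within $\sqrt{2\Lambda/m}$ of their mean value of $f$.
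2. The same holds for the first $m$ applicants of each local run.
3. Every window of $w_s$ rounds starting by round $T$ contains at least $n_s$ applicants from each cell of scale $s=s_j$.

These are polynomially many conditions in $T$. Each fails with probability at most $2e^{-\Lambda}$, by the Hoeffding, Azuma–Hoeffding and Chernoff inequalities respectively. Hence $\mathbb P(\mathcal G)\ge1-\delta$ when $C_0$ is large. The complement of $\mathcal G$ contributes at most $\delta T\le1$ to the regret.

On $\mathcal G$, a survey or unabandoned probe of scale $s$ takes at most $w_s$ rounds. Its mean is within $2s$ of $f(y)$ for every $y$ in its cell $Q$. Thus $\mathrm{LB}\le f$ at all times, and after completion
$$\mathrm{LB}(x)\ge f(y)-4s-\rho(x,y)\qquad\text{for all }y\in Q\text{ and all }x.\tag{2}$$
In particular, on $\mathcal G$ only probes approve deep applicants, and they make at most $B_0$ approvals. This proves the safety claim of Theorem 1. It also proves the budget claim of Theorem 2, since $B/2+\delta T\le B$.

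**Lemma 1.** *On $\mathcal G$, no certified applicant with $f\ge0$ is rejected, and no probe of a cell meeting $\{f\ge0\}$ is abandoned. The regret from approvals is $O(\Lambda R_0)$ if $B_0=0$, and $O(J\Lambda R_0)$ if $B_0\le T$.*

*Proof.* If a sequence of scale $s$ fails, its mean value of $f$ is below $-s$. Then $f<0$ on its whole cell, which gives the first two claims.

If a sequence has not failed after $m-1\ge1$ labels, then $f\ge-2s-2\sqrt{2\Lambda/(m-1)}$ on its cell. A probe or local run with $m$ approvals therefore has regret $O(ms+\sqrt{\Lambda m})$.

By Cauchy–Schwarz, the local runs together cost $O(T\varepsilon+\sqrt{\Lambda T\varepsilon^{-D}})=O(\Lambda R_0)$. At scale $s$ there are $O(\min\{Ts^2,s^{-D}\})$ probes, each costing $O(\Lambda/s)$. By (1), they cost $O(\Lambda R_0)$ per scale. Finally, surveys make $O(\min\{T,\Lambda\Delta^{-2-D}\})$ approvals, each costing at most $\Delta$, and (1) applies again. □

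The lower bounds use the following fact. For $\pm1$-valued variables with means $p,q\in[-\frac12,\frac12]$,
$$\mathrm{KL}\le\chi^2=\frac{(p-q)^2}{1-q^2}\le\tfrac43(p-q)^2.\tag{3}$$

## B Proof of Theorem 1

Write $\sigma=f+\Delta$.

**Part (a).** Work on $\mathcal G$, and fix a rectifiable path from $S_0$ to $x$ in $\{f>-\Delta/2\}$. Along it, $\sigma>\Delta/2$. Call a point $y$ of the path *reached* once the $\rho$-ball of radius $\sigma(y)/2$ around it is certified. Points of $S_0$ are reached from the start.

Suppose $y$ is reached, and $y'$ is on the path with $\rho(y,y')\le\sigma(y)/4$. Then $\sigma(y')/\sigma(y)\in[3/4,5/4]$. Choose a scale $s\in(\sigma(y')/32,\sigma(y')/16]$. A cell of that scale containing $y'$ lies in the certified ball, so its survey ends within $w_s\lesssim L\sigma(y)^{-2-D}$ rounds. By (2), $y'$ is then reached.

Let $y_0$ be the start of the path, and let $y_{i+1}$ be the first point after $y_i$ at $\rho$-distance $\sigma(y_i)/4$ from it. The piece between them has length at least $(\sigma(y_i)/4)^{1/\beta}$, and $f+\Delta/2\le5\sigma(y_i)/4$ on it. It therefore contributes at least $c\,\sigma(y_i)^{-2-D}$ to the integral defining $\tau_{\Delta/2}$. There are finitely many pieces, and $x$ lies in the ball around the last $y_i$.

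Summing over pieces and taking the infimum over paths gives the certification time. The regret bound follows from Lemma 1.

**Part (b).**

*Step 1: a change of measure.* Let $g\in\mathcal F$ agree with $f$ on $S_0$. Let $Q_t=\sum_{r<t}a_r(f-g)^2(X_r)$. Let $E_g$ be the event that the policy approves an applicant who is deep for $g$ in a round with $Q_t\le L/4$.

Let $Z_t$ be the likelihood ratio of $f$ to $g$ before round $t$. By (3), $Z_t^2e^{-4Q_t/3}$ is a supermartingale under $g$. Stop it at the first round witnessing $E_g$. Safety and Cauchy–Schwarz then give
$$\mathbb P_f(E_g)\le\sqrt{\delta e^{L/3}}=\delta^{1/3}.\tag{4}$$

*Step 2: local alternatives.* Take a $\rho$-net of radius $1/(16T)$ with $O(T^D)$ points. For each net point $z$ with $\sigma(z)>0$, define
$$g_z(y)=\min\Big\{f(y),\ \max\{-\tfrac12,\ -\Delta-\tfrac18\sigma(z)+\rho(y,z)\}\Big\},\qquad U_z=\{g_z\ne f\}.$$
This function is $1$-Lipschitz, satisfies $|f-g_z|\le2\sigma(z)$, and makes every $x$ with $\rho(x,z)<\sigma(z)/8$ deep.

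If $y\in U_z$, then $\rho(y,z)<\sigma(y)+\sigma(z)/8$. Since $\sigma$ is $\frac12$-Lipschitz, it follows that
$$\rho(y,z)\le\tfrac94\sigma(z),\qquad \tfrac58\sigma(z)\le\sigma(y)\le\tfrac{17}8\sigma(z).$$
On the segment from $y$ to $z$ we have $\sigma\ge\max\{\sigma(y),\sigma(z)\}-\rho(y,z)/2\ge\frac7{16}\sigma(z)$. Hence $\mathbb P(X\in U_z)\lesssim\sigma(z)^D$, and
$$\tau_\Delta(x)\le\tau_\Delta(y)+C\sigma(z)^{-2-D}\quad\text{if }y\in U_z,\ \rho(x,z)<\sigma(z)/8.\tag{5}$$

*Step 3: a likely event.* Put $m_z=\lceil L/(16\sigma(z)^2)\rceil$. For small $c$, the Chernoff bound shows that a given window of at most $cL\sigma(z)^{-2-D}$ rounds contains $m_z$ arrivals in $U_z$ with probability at most $2^{-m_z}\le2^{-L/16}$.

Combine this with (4) and $\delta\le T^{-C}$. With probability at least $1-1/T$, no such window exists for any $z$, and $E_{g_z}$ fails for every $z$ with $U_z\cap S_0=\emptyset$. Work on this event.

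*Step 4: tracing back.* Let $x=X_t$ be approved, with $\sigma(x)\ge1/T$, and let $z$ be a nearest net point. Then $\rho(x,z)<\sigma(z)/8$ and $\sigma(z)\asymp\sigma(x)$.

If $U_z$ meets $S_0$, then (5) gives $\tau_\Delta(x)\lesssim\sigma(x)^{-2-D}$, and we stop.

Otherwise, since $E_{g_z}$ fails, at least $m_z$ applicants in $U_z$ were approved before round $t$. The earliest of them, $y$, arrived at least $cL\sigma(z)^{-2-D}$ rounds before $t$. This forces $\sigma(z)\ge cL/T\ge2/T$, so $\sigma(y)\ge1/T$. We can therefore repeat the argument from $y$.

Time decreases at each repetition, so the process stops. By (5), each repetition adds to the travel time at most $C/L$ times the number of rounds it goes back. The final step to $S_0$ costs at most a constant times the bound for the preceding repetition, if there was one. This proves the first claim.

For the regret, points with $f<1/T$ contribute at most $1$ to $M_\Delta(f)$. By (1), points with $\tau_\Delta\le C\sigma^{-2-D}$ contribute $O(LR_0)$. On our event, any other applicant $X_t$ is rejected whenever $t<L\tau_\Delta(X_t)/C$. Summing over $t$ and taking expectations proves the second claim. □

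## C Proof of Theorem 2: upper bound

By Lemma 1, it remains to bound the profit of uncertified applicants on $\mathcal G$. Here $\Lambda\lesssim\log T$.

Consider the $N\lesssim\Delta^{-D}$ base cells that meet $\{f\ge0\}$, and join two of them if they touch. This graph is connected because $f\in\mathcal F_c$. A cell meeting $S_0$ is certified from the start. By (2), once a cell of the graph is certified, its neighbors are certified within $w:=w_{s_0}$ rounds. Thus
$$\text{all of }\{f\ge0\}\text{ is certified after }Nw\lesssim\Lambda H\text{ rounds.}\tag{6}$$

Split $\{f\ge0\}$ into $A_0=\{0\le f<8s_0\}$ and $A_j=\{4s_j\le f<8s_j\}$ for $j\ge1$. Fix $j$, and write $s=s_j$ and $K=K_s$. Note that $K+1\gtrsim Bs^2/(J\Lambda)$.

By (1), the first $w_s$ rounds lose $O(\Lambda R_0)$ on $A_j$. Let $\ell_j$ be the expected loss on $A_j$ in later rounds. We bound it in three ways. The bounds on certification times used below depend only on $f$ and the probe points, so they are independent of the applicants.

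**First bound.** By (6), $\ell_j\lesssim s\min\{T,\Lambda H\}$.

**Second bound.** If the scale-$s$ cell of $x\in A_j$ is probed, then Lemma 1 and (2) certify $x$ within $w_s$ rounds. The cell is missed with probability at most
$$e^{-cKs^D}\lesssim\big((K+1)s^D\big)^{-1/(2+D)}.$$
Hence $\ell_j\lesssim T(J\Lambda/B)^{1/(2+D)}$.

**Third bound.** A depth-first traversal of a spanning tree gives a walk with fewer than $2N$ vertices that visits every cell of the graph. For $1\le r\le N$, cut it into at most $3N/r$ pieces of at most $r$ vertices each.

Let $v$ be the volume of the part of $A_j$ covered by one piece. If a probe point of scale $s$ falls in that part, then (2) certifies a cell of the piece within $w_s$ rounds. The entire piece is then certified within $w_s+(r-1)w$ rounds. The probability that no probe point falls there is $(1-v)^K$, and $v(1-v)^K\le1/(K+1)$.

So the expected uncertified volume of $A_j$ after $w_s+(r-1)w$ rounds is at most $3N/(r(K+1))$. Together with (6), this gives
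$$\ell_j\lesssim sw\sum_{r\le N}\frac{N}{r(K+1)}\lesssim\frac{H}{Bs}\log^4T.$$

Combining the three bounds,
$$\ell_j\lesssim\log^4T\cdot\min\Big\{\frac T{B^{1/(2+D)}},\ sT,\ sH,\ \frac H{Bs}\Big\}\lesssim\Phi\log^4T.$$
The last step uses $s\ge\Delta/32$ and $\min\{a,b\}\le\sqrt{ab}$. Summing over the $J$ layers completes the proof. □

## D Proof of Theorem 2: lower bound

Use coordinates $u_1=\frac12-x_1$ and $u_i=x_i$ for $i>1$, so that $S_0=\{u_1\le0\}$. All functions below vanish on $S_0$, so the initial data does not distinguish them.

**Step 1: every policy has worst-case regret $\gtrsim R_0$.** This is the standard hypercube argument. Tile $[0,\frac12]^d$ by cubes $Q$ of side of order $(c\varepsilon)^{1/\beta}$. Put $f=\pm\rho(\cdot,\partial Q)/2$ on each cube, with independent fair signs, and $f=0$ elsewhere. Since $d\ge2$, these functions lie in $\mathcal F_c$.

By (3), flipping one sign changes the law of the history by a divergence $O(T(c\varepsilon)^{2+D})$, which is small for small $c$. The feature $X_t$ is independent of the history. So on each cube the decision is wrong with probability at least $1/4$, averaged over the signs. The regret is therefore $\gtrsim T\varepsilon$.

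Steps 2–5 prove that, for a small constant $c_0$,
$$R^*\gtrsim\min\Big\{\eta T,\ \eta H,\ \frac H{B\eta}\Big\}\qquad\text{whenever }2\Delta\le\eta\le c_0B^{-1/(2+D)}.\tag{7}$$
By Step 1 we may assume $\eta\ge\varepsilon$.

**Step 2: corridors and pockets.** Let $c_1$ be a small constant, fixed in Step 4. Set
$$m=\lfloor c_1\eta^{-2}\rfloor,\quad w=\lfloor c_1\Delta^{-2-D}\rfloor,\quad k=\lceil(32B/m)^{1/d}\rceil,\quad K=k^d,$$
$$h=(2\Delta)^{1/\beta},\qquad n=\lfloor1/(32kh)\rfloor.$$
For $c_0$ small in terms of $c_1$, we have $m,w\ge2$ and $K\lesssim1+B\eta^2$. Then $K\eta^D\lesssim c_0^D$, so we can also ensure $64k(2\eta)^{1/\beta}\le1$. It follows that
$$nh\ge1/(64k)\ge(2\eta)^{1/\beta}.$$

Work on the lattice of spacing $2h$. Starting at the origin, place a $k\times\dots\times k$ array of adjacent blocks in $[0,\frac12]^d$, each of side $8n$ lattice units. In each block, using local lattice coordinates, draw the following.

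- The *entrance* is the segment from $(0,n,\dots,n)$ to $(n,\dots,n)$.
- The *corridor* is a self-avoiding lattice path from $(n,\dots,n)$ through all of $\{n,\dots,2n\}^d$. It snakes through the layers $u_1=n,\dots,2n$ in order. Its edges are $e_1,\dots,e_\ell$, with $\ell\ge n^d\gtrsim\Delta^{-D}/K$.
- The *exit* continues from the end of the corridor in direction $u_1$ until $u_1=4n$.
- The *pocket* is $[4n,5n]\times[n,2n]^{d-1}$. Its volume is $\gtrsim1/K$.

Give each block a state in $\{0,\dots,\ell-1,\infty\}$. In state $\infty$, everything is kept. In state $i<\ell$, delete the edges after $e_i$, the exit and the pocket.

Let $\Gamma$ be the union of $S_0$, all block boundaries, all entrances, and the kept edges and exits. Let $P$ be the union of the kept pockets. Define
$$f(x)=\max\{-2\Delta,\ -\rho(x,\Gamma),\ \eta-\rho(x,P)\}.$$
This function is $1$-Lipschitz. Its nonnegative set consists of the connected set $\Gamma$ and neighborhoods of pockets attached to it. Hence $f\in\mathcal F_c$.

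**Step 3: comparing two states.** Fix a block and the states of all other blocks. For $0\le i\le\ell$, let $V_i$ be the union of two sets:

- the points at sup-distance less than $h$ from $e_{i+1},\dots,e_\ell$ or from the exit;
- the points at $\rho$-distance less than $2\eta$ from the pocket.

The sets $V_i$ decrease with $i$ and lie inside the block. Vertex-disjoint lattice edges are at distance at least $2h$. The pocket's neighborhood is at distance at least $h$ from the corridor, the entrance and the block boundary. So for $i<\ell$, the functions $f_i$ and $f_\infty$ of states $i$ and $\infty$ satisfy the following.

- They agree outside $V_i$.
- On $V_i\setminus V_{i+1}$, which has probability $O(\Delta^D)$, they differ by at most $2\Delta$.
- On $V_{i+1}$ they differ by at most $2\eta$, and $f_i=-2\Delta$. Every applicant there is deep in state $i$.

**Step 4: most steps require waiting.** Fix a $(\Delta,B)$-bounded policy. Draw the states independently, each equal to $\infty$ with probability $1/2$ and otherwise uniform on $\{0,\dots,\ell-1\}$. Write $\mathbb P_{j,i}$ for the law given that block $j$ has state $i$.

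For block $j$, let $\zeta_i$ be the round of the $m$-th approval in $V_i$, or $\infty$ if there is none. Then $\zeta_0\le\dots\le\zeta_\ell$. Define the event of a quick step,
$$E_{j,i}=\{\zeta_{i+1}\le\min(T,\zeta_i+w)\}.$$

In state $i$, this event entails at least $m$ deep approvals in block $j$. Each finite state has prior probability $1/(2\ell)$, so the budget gives
$$\frac1{K\ell}\sum_j\sum_{i<\ell}\mathbb P_{j,i}(E_{j,i})\le\frac{2B}{Km}\le\frac1{16}.$$

Stop the interaction at round $\min(T,\zeta_{i+1},\zeta_i+w)$. The stopped history determines $E_{j,i}$. It contains at most $m$ approvals in $V_i$ up to round $\zeta_i$, and at most $m$ approvals in $V_{i+1}$. Any other informative approval lies in $V_i\setminus V_{i+1}$ and occurs in the $w$ rounds after $\zeta_i$.

By the chain rule and (3), the divergence between the stopped laws in states $\infty$ and $i$ is at most
$$\tfrac43\big(8m\eta^2+Cw\Delta^{2+D}\big)\le\tfrac1{128}$$
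when $c_1$ is small. This holds for all states of the other blocks. Pinsker's inequality bounds the total variation distance by $1/16$, and therefore
$$\frac1{K\ell}\sum_j\sum_{i<\ell}\mathbb P_{j,\infty}(E_{j,i})\le\frac18 .$$

Put $T'=\min\{T,\lfloor\ell w/2\rfloor\}\gtrsim\min\{T,H/K\}$. If $\zeta_\ell\le T'$, then at most half the increments $\zeta_{i+1}-\zeta_i$ exceed $w$. In that case at least half of the events $E_{j,i}$ occur. Markov's inequality now gives
$$\frac1K\sum_j\mathbb P_{j,\infty}(\zeta_\ell>T')\ge\frac34 .\tag{8}$$

**Step 5: lost profit.** Consider the applicants who arrive in pocket $j$ in rounds $t\le\min(T',\zeta_\ell)$. The event $\{\zeta_\ell\ge t\}$ is independent of $X_t$. So in state $\infty$ their expected number is at least $c(T'/K)\,\mathbb P_{j,\infty}(\zeta_\ell>T')$. At most $m$ of them are approved, and each rejection costs $\eta$.

By (8), the regret under the prior is at least $c\eta T'-\eta Km$. Moreover,
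$$\eta Km\lesssim\eta m+\eta B\lesssim\varepsilon^{-1}+B^{\frac{1+D}{2+D}}\lesssim R_0 .$$
With Step 1, this gives $\eta T'\lesssim R^*+R_0\lesssim R^*$. Since $K\lesssim1+B\eta^2$, we obtain (7).

**Step 6: choosing $\eta$.** If the interval in (7) is empty, then $\Delta^{-1}\lesssim B^{1/(2+D)}$. In that case $\Phi\le H/(B\Delta)\lesssim B^{(1+D)/(2+D)}\le R_0$, and Step 1 suffices.

Otherwise let $M=\min(T,H)$, and take the point $\eta$ of the interval nearest to $\sqrt{H/(BM)}$. The right side of (7) is then:

- $\sqrt{MH/B}$, if that value lies in the interval;
- $H/(2B\Delta)$, if it lies below the interval;
- $c_0MB^{-1/(2+D)}$, if it lies above the interval.

Each is $\gtrsim\Phi$, where the last case uses $B^{-1/(2+D)}\ge B^{-1/2}$. □

## E Proof of Proposition 1

**Lower bound.** Weighted regret is at least regret, so Step 1 of Appendix D gives the term $R_0$. Put $\Delta=3\lambda\log T$. If $\Delta>1/4$, then $\lambda^{-2-2D}$ is polylogarithmic in $T$ and we are done.

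Otherwise each deep approval costs at least $\Delta T^3\ge T^2$. A policy with worst-case weighted regret at most $T$ is therefore $(\Delta,1)$-bounded, and Theorem 2 applies.

**Upper bound.** Run Algorithm 1 with $\Delta=\lambda$, $B_0=0$ and $\delta=T^{-2}$, surveying base cells only. Lemma 1 and (6) remain valid. On $\mathcal G$ all weights are at most $e$, so this event contributes $O(\Lambda(R_0+\min\{T,H\}))$.

Let $Z$ be the largest deviation of the mean label from the mean of $f$, over all base cells and all runs of $n_{s_0}$ consecutive arrivals in them starting by round $T$. We always have $\mathrm{LB}\le f+Z$, so every weight is at most $e^{1+Z/\Delta}$.

Hoeffding's inequality and a union bound give $\mathbb P(Z>z)\le e^{-z^2/\Delta^2}$ for $z\ge\Delta$. Hence $\mathbb E\,e^{2Z/\Delta}=O(1)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $O(T\sqrt\delta)=O(1)$. □

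## F Proof of Theorem 3

Let $r_\theta(u)=\mathbb E\,k_\theta(X,\alpha(u,X))$. This function is nondecreasing in $u$ and takes values in $[0,b]$. Let $S_\theta(t)$ be the log-likelihood ratio of $\theta^*$ to $\theta$ before round $t$.

Consider a martingale with increments bounded by $2b$, run for at most $UL$ rounds. By the maximal Azuma–Hoeffding inequality, it exceeds $\kappa L/4$ with probability at most $q:=\exp(-\kappa^2L/(128Ub^2))$.

**Part (a).** Put $u_t=(1+\kappa)t/L$. Keep the increment of $S_\theta$ from round $s$ only if $a_s\le\alpha(u_s,X_s)$. By Assumption 2, the kept increment has conditional mean at most $r_\theta(u_s)$. So, except with probability $|\Theta|q$, for all $\theta$ and $t\le UL$ the kept increments before round $t$ sum to at most
$$\sum_{s<t}r_\theta(u_s)+\frac{\kappa L}4\le\frac{L\,I_\theta(u_t)}{1+\kappa}+\frac{\kappa L}4 .$$

Suppose $t$ is the first round with $a_t>\alpha(u_t,X_t)$. Then some $\theta$ has $I_\theta(u_t)<1$ and $a_t>c_\theta(X_t)$. All earlier increments were kept, so $S_\theta(t)\le(1-\kappa/4)L$.

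For a fixed $\theta$, change measure at the first round in which $a_t>c_\theta(X_t)$ and $S_\theta(t)\le(1-\kappa/4)L$. Safety under $\theta$ shows that such a round exists with probability at most $\delta e^{(1-\kappa/4)L}=e^{-\kappa L/4}\le q$. A union bound over $\theta$ proves (a).

**Safety.** Under any model, the likelihood ratio of another model to it is a nonnegative martingale of mean one. By Ville's inequality and a union bound, the true model is ever discarded with probability at most $\delta$. While it remains, every action taken is acceptable.

**Part (b).** Work on the event that $\theta^*$ is never discarded and that no $S_\theta$ falls more than $\kappa L/4$ below the sum of the conditional means of its increments. This event has probability at least $1-\delta-|\Theta|q\ge1-2|\Theta|q$.

Put $v_t=(1-\kappa)t/L$. We show by induction that every $\theta$ with $I_\theta(v_t)\ge1$ is discarded before round $t$. By the induction hypothesis, the decision rule in each round $s<t$ is pointwise at least $\alpha(v_s,\cdot)$. Hence
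$$S_\theta(t)\ge\sum_{s<t}r_\theta(v_s)-\frac{\kappa L}4\ge\frac{L\,I_\theta(v_t)}{1-\kappa}-b-\frac{\kappa L}4\ge L+\log|\Theta|.$$
So $\theta$ has been discarded. Every remaining model thus has $I_\theta(v_t)<1$, which gives $a_t\ge\alpha(v_t,X_t)$. □
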